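# Policy Optimisation in Distributional LQR: Approximating the Frontier of Return Distributions without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional LQR describes the law of the discounted quadratic cost under a given linear gain. This paper studies the corresponding control problem: which return distributions are the best achievable by arbitrary nonlinear, history-dependent policies, and how can they be attained? For fully observed systems with i.i.d. disturbances of finite variance, we prove that every policy can be imitated by the classical LQR controller together with at most $m$ scalar decisions. The extra cost is, in probability, of order $1/m$ times the optimal expected cost, whatever the dimension and the discount factor. This rate is optimal. For a known model whose disturbances have finite fourth moments and can be sampled, we then compute one list of controllers such that every achievable return distribution is stochastically dominated by a member of the list, up to an error of $\varepsilon$ times its mean. The running time is a fixed polynomial in the dimensions and the effective horizon, multiplied by $\exp(O(\varepsilon^{-1}\log^2(\kappa/\varepsilon)))$, where the moment ratio $\kappa$ is at most $3$ for Gaussian disturbances. This gives a global approximation scheme for every monotone Lipschitz criterion, convex or not, including the Conditional Value at Risk (CVaR). Under the randomised exponential time hypothesis, the exponent $\varepsilon^{-1}$ is optimal for this class of problems up to logarithmic factors.

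## 1 Introduction

Distributional reinforcement learning replaces the expected return of a policy by the law of its random return (Bellemare et al., 2017). A main reason for doing so is that policies can then be selected by their tail behaviour, or by any other feature of that law.

Wang et al. (2023) brought this viewpoint to the discounted linear quadratic regulator (LQR). They expressed the return of a static gain in closed form for general i.i.d. disturbances, and tuned the gain for CVaR by a policy gradient method whose analysis they left open. However, even the best static gain need not be the best policy. Once the criterion is not the mean, a good input may depend nonlinearly on the state and on the cost already incurred. Dynamic programming on a grid of these variables is exponential in the state dimension, scenario trees are exponential in the horizon, and many criteria of interest are not convex.

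In this paper, we show that both exponential dependences can be removed, for all monotone Lipschitz criteria at once. The contributions are as follows.

1. For i.i.d. disturbances of finite variance, we construct at most $m$ input profiles, each with a starting time. Every policy is imitated by a controller that runs classical LQR and chooses one scalar amplitude when each profile starts. The extra cost exceeds $s$ times the optimal expected cost with probability at most $16/(16+ms)$, and at most $e^{-ms/8}$ in the Gaussian case. The profiles do not depend on the policy or on any criterion (Theorem 2).
2. Under a fourth moment condition, we approximate the whole frontier of achievable return distributions, to an accuracy $\varepsilon$ relative to the mean, together with controllers that attain it. The time is polynomial in the dimensions and the horizon, with a degree that does not depend on $\varepsilon$ (Theorem 3). Globally near-optimal policies for all monotone Lipschitz criteria follow (Corollary 4).
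3. For a bounded moment ratio, the dependence on the accuracy is $2^{\tilde O(1/\varepsilon)}$. Under the randomised exponential time hypothesis, we prove a lower bound that matches this exponent up to logarithmic factors. It uses discrete disturbances and a nonconvex criterion (Theorem 5).

**Related Work:** The closest works are Wang et al. (2023, 2024) and Teng et al. (2025), which evaluate fixed linear controllers. Teng et al. (2026) optimise a penalised mean-variance objective over static gains and prove convergence to a stationary point. The exponential criterion with Gaussian disturbances has an exact solution (Jacobson, 1973). For CVaR, dynamic programming is valid on an augmented state space (Bäuerle and Ott, 2011), and Chapman and Lessard (2021) derive a scalable upper bound for a linear-quadratic problem with distributional ambiguity. Sopasakis and Vlahakis (2026) study value function approximations under coherent risk measures, and Bäuerle and Vasileiadis (2026) learn target distributions by policy gradient. We are not aware of an earlier approximation scheme for the frontier of LQR return distributions that is polynomial in both dimension and horizon.

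Outside LQR, recursive gradient methods avoid exponential dependence on the horizon in convex multistage problems (Cetin et al., 2025; Zhang and Jaillet, 2025). They rely on convexity. Sparse sampling (Kearns et al., 2002) needs no convexity but is exponential in the number of decisions, and we use it only after that number has been reduced. The reduction builds on three known ideas: comparison with the clairvoyant controller (Hassibi et al., 1999; Goel and Hassibi, 2020), the energy inequalities of $H_\infty$ estimation (Hassibi et al., 1996), which are related to the distance formula of Arveson (1975), and a martingale inequality of Dubins and Savage (1965).

## 2 Problem Statement

We study the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad x_0=x,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. The disturbances $v_t$ are i.i.d. with law $\mathcal D$, mean $\bar v$ and finite covariance $\Sigma$. No density is required.

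Let $\mathcal F_t$ be generated by $v_0,\dots,v_{t-1}$ and an independent random seed. A *policy* $\pi$ is any sequence of $\mathcal F_t$-measurable inputs $u_t$. Since past disturbances can be recovered from states and inputs, these are all the randomised history-dependent policies. The return is
$$G^\pi=\sum_{t=0}^\infty\gamma^t\,(x_t^TQx_t+u_t^TRu_t),$$
where $Q,R\succ0$ and $\gamma\in(0,1)$. We assume that $(\sqrt\gamma A,B)$ is stabilisable. We write $H=1/(1-\gamma)$ for the effective horizon and $\Pi$ for the set of policies with $\mathbb E[G^\pi]<\infty$.

### 2.1 Classical LQR

Let $P$ be the stabilising solution of the Riccati equation
$$P=Q+\gamma A^TPA-\gamma^2A^TPBS^{-1}B^TPA,\qquad S=R+\gamma B^TPB.$$
Set $K=-\gamma S^{-1}B^TPA$ and $A_K=A+BK$, so that $\sqrt\gamma A_K$ is stable. The expected return is minimised by
$$u_t=Kx_t+\bar u,\qquad \bar u=-\gamma S^{-1}B^T(I-\gamma A_K^T)^{-1}P\bar v .$$
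We denote the return of this controller by $G^\star$ and put $\mu=\mathbb E[G^\star]$. The problem is trivial if $\mu=0$, so we assume $\mu>0$.

### 2.2 Distributional LQR

For integrable random costs $X,Y$, or their laws, define
$$d_+(X,Y)=\int_{\mathbb R}\big(\mathbb P(X>z)-\mathbb P(Y>z)\big)_+\,dz .$$
This vanishes exactly when $X$ is stochastically no larger than $Y$, in which case we say that $X$ dominates $Y$. The quantity $d_+$ satisfies the triangle inequality, and under any coupling
$$\mathbb E[X]-\mathbb E[Y]\le d_+(X,Y)\le\mathbb E[(X-Y)_+].$$
The Wasserstein-1 distance is $d_W(X,Y)=d_+(X,Y)+d_+(Y,X)$.

A criterion $\rho$, defined on integrable laws on $[0,\infty)$, is *$\ell$-regular* if
$$\rho(X)-\rho(Y)\le\ell\, d_+(X,Y)\quad\text{for all }X,Y.$$
Equivalently, $\rho$ is monotone in the stochastic order and $\ell$-Lipschitz in $d_W$. Examples are the rank-dependent criteria
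$$\rho(X)=\int_0^\infty\psi\big(\mathbb P(U(X)>z)\big)\,dz,$$
where $U\ge0$ and $\psi$ are nondecreasing and Lipschitz and $\psi(0)=0$. Neither function has to be convex or concave. The choice $U(g)=g$, $\psi(q)=\min\{q/\alpha,1\}$ gives $\mathrm{CVaR}_\alpha$, with $\ell=1/\alpha$.

Our goal is a finite list of policies such that each $G^\pi$, $\pi\in\Pi$, is dominated by the return of a listed policy, up to a small error in $d_+$. The algorithm knows $A,B,Q,R,\gamma,x,\bar v,\Sigma$ and can sample from $\mathcal D$. We count arithmetic operations and random draws. Riccati, Lyapunov and symmetric eigenvalue problems are treated as solved exactly at polynomial cost.

## 3 Main Results

### 3.1 Exact Form of the Return of an Arbitrary Policy

We describe a policy by its weighted deviation from the classical controller,
$$a_t=\gamma^{t/2}S^{1/2}(u_t-Kx_t-\bar u).$$
Adapted sequences $a$ and policies determine each other. Define also
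$$y_t=-\gamma^{t/2+1}S^{-1/2}B^T\sum_{j\ge t}(\gamma A_K^T)^{j-t}P(v_j-\bar v). \tag{1}$$
Norms and inner products of sequences are those of $\ell^2$. The next identity is the standard comparison with the clairvoyant controller, and we prove it for completeness.

**Lemma 1.** *There is a random variable $Z\ge0$, not depending on the policy, such that every $\pi\in\Pi$ satisfies, almost surely,*
$$G^\pi=Z+\|a-y\|^2=G^\star+\|a\|^2-2\langle a,y\rangle . \tag{2}$$
*In particular $\|y\|^2\le G^\star$. A policy belongs to $\Pi$ if and only if $\mathbb E\|a\|^2<\infty$, and then $\mathbb E[G^\pi]=\mu+\mathbb E\|a\|^2$.*

**Proof.** Almost surely $(\gamma^{t/2}v_t)_t\in\ell^2$. Fix such a realisation. The cost of an input sequence is then finite if and only if $a\in\ell^2$, because $Q,R\succ0$ and $\sqrt\gamma A_K$ is stable. Take any $a\in\ell^2$, causal or not, and put $d_t=u_t-Kx_t$. The Riccati equation gives
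$$x_t^TQx_t+u_t^TRu_t+\gamma(x_{t+1}-v_t)^TP(x_{t+1}-v_t)=x_t^TPx_t+d_t^TSd_t .$$
Multiplying by $\gamma^t$ and summing shows that the cost equals
$$x^TPx+\sum_t\gamma^td_t^TSd_t+\sum_j\gamma^{j+1}\big(v_j^TPv_j+2v_j^TP(x_{j+1}-v_j)\big).$$
The part of $x_{j+1}-v_j$ that depends on $d$ is $\sum_{t\le j}A_K^{j-t}Bd_t$. The resulting double series converges absolutely. Completing the square, we find that the cost is a term $Z$ not involving $d$, plus
$$\sum_t\gamma^t\|S^{1/2}(d_t-d_t^\circ)\|^2,\qquad d_t^\circ=-\gamma S^{-1}B^T\sum_{j\ge t}(\gamma A_K^T)^{j-t}Pv_j .$$
Since $d_t^\circ=\bar u+\gamma^{-t/2}S^{-1/2}y_t$, this sum is $\|a-y\|^2$. The choice $a=y$ shows that $Z\ge0$, and $a=0$ gives $G^\star=Z+\|y\|^2$. The remaining claims follow because $y_t$ is centred and independent of $\mathcal F_t$. ∎

Write $v_j-\bar v=F\xi_j$, where the $\xi_j$ are i.i.d., centred and have identity covariance. Then (1) reads $y_t=\sum_{j\ge t}L_{tj}\xi_j$, or $y=L\xi$. Since $\mathbb E\|y_t\|^2=\gamma^t\,\mathbb E\|y_0\|^2$, we have
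$$\sum_{t\ge N}\sum_{j\geq t}\|L_{tj}\|_F^2=\sum_{t\ge N}\mathbb E\|y_t\|^2\le\gamma^N\mu\qquad\text{for all }N\ge0. \tag{3}$$

Let $C\in\mathbb R^{pN\times pN}$ be the covariance matrix of $(y_0,\dots,y_{N-1})$. For $s\le t$ its blocks are
$$C_{st}=\gamma^{(s+t)/2+2}S^{-1/2}B^T(\gamma A_K^T)^{t-s}XBS^{-1/2},\qquad X=P\Sigma P+\gamma^2A_K^TXA_K .$$

### 3.2 Approximation of Policies with Finitely Many Decisions

By (3), $\operatorname{tr}C\le\mu$, so few directions of $y$ carry much variance. Projecting $a$ onto these directions would destroy causality. We instead select directions backwards in time, and then replace the projection by a causal filter.

Let $\mathcal E_t\subset\mathbb R^{pN}$ consist of the sequences that vanish before time $t$.

> **Algorithm 1: Selection of Profiles**
>
> **Require:** integers $m,N\ge1$ with $\gamma^N\le1/m$. Set $\theta=\mu/m$.
>
> For $t=N-1,\dots,0$, repeat the following as long as possible:
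> 1. Find a unit vector $\phi\in\mathcal E_t$, orthogonal to all vectors selected so far, with $\phi^TC\phi\ge\theta$.
> 2. Select $\phi$ and give it the starting time $t$.

Step 1 is an eigenvalue problem. Label the selected vectors $\phi_1,\dots,\phi_D$ so that their starting times satisfy $\tau_1\le\dots\le\tau_D$. Extend them by zero from time $N$ on, and set $\Phi=[\phi_1,\dots,\phi_D]$.

A *reduced policy* is one with $a=\Phi b$, where each scalar $b_i$ is $\mathcal F_{\tau_i}$-measurable. Explicitly,
$$u_t=Kx_t+\bar u+\gamma^{-t/2}S^{-1/2}\sum_{i:\,\tau_i\le t}b_i\,\phi_{i,t}.$$

**Theorem 2.** *Algorithm 1 selects $D\le m$ profiles. For every $\pi\in\Pi$ there is a reduced policy $\hat\pi\in\Pi$ such that, when both are driven by the same disturbances, $G^{\hat\pi}-G^\pi\le2G^\star$ almost surely and*
$$\mathbb P\big(G^{\hat\pi}-G^\pi>s\mu\big)\le\frac{16}{16+ms}\qquad\text{for all }s>0. \tag{4}$$
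*If $\mathcal D$ is Gaussian, this probability is at most $e^{-ms/8}$.*

**Proof.** The profiles are orthonormal, so $D\theta\le\operatorname{tr}C\le\mu$, and hence $D\le m$. The idea of the rest of the proof is to imitate $\pi$ so that every tracking error is paid for by a saving in input energy.

*Step 1: a causal energy inequality.* Let $E_t\in\mathbb R^{pN\times p}$ embed $\mathbb R^p$ as the coordinates of time $t$. Let $\Phi_t$ collect the profiles with $\tau_i=t$, of which there may be none. Define
$$\Lambda_t=\sum_{j=t}^{N-1}\big(E_jE_j^T-\Phi_j\Phi_j^T\big),\qquad \Gamma=\frac12I+\frac1{2\theta}C,\qquad \Omega_t=\Gamma^{-1}-\Lambda_t ,$$
with $\Lambda_N=0$.

The matrix $\Lambda_t$ is the orthogonal projector onto the vectors of $\mathcal E_t$ that are orthogonal to all profiles with $\tau_i\ge t$. By the stopping rule, each unit vector in this subspace has $\phi^TC\phi<\theta$. Therefore
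$$\|\Gamma^{1/2}\Lambda_t\Gamma^{1/2}\|=\|\Lambda_t\Gamma\Lambda_t\|<1,$$
which shows that $\Omega_t\succ0$. By construction, $\Omega_N=\Gamma^{-1}$ and
$$\Xi_t:=\Omega_t+E_tE_t^T=\Omega_{t+1}+\Phi_t\Phi_t^T . \tag{5}$$

For $\Omega\succ0$ and any matrix $V$, least squares gives
$$w^T(\Omega+VV^T)^{-1}w=\min_\lambda\Big\{\|\lambda\|^2+(w-V\lambda)^T\Omega^{-1}(w-V\lambda)\Big\}, \tag{6}$$
and the minimum is attained at $\lambda=V^T(\Omega+VV^T)^{-1}w$.

Let $a$ be the deviation of $\pi$. Starting from $r_0=0\in\mathbb R^{pN}$, define for $t=0,\dots,N-1$
$$w_t=r_t+E_ta_t,\qquad b^{(t)}=\Phi_t^T\Xi_t^{-1}w_t,\qquad r_{t+1}=w_t-\Phi_tb^{(t)} .$$
The amplitudes $b^{(t)}$ depend only on $a_0,\dots,a_t$. They therefore define a reduced policy $\hat\pi$. Applying (6) to both expressions in (5), we obtain
$$\|b^{(t)}\|^2+r_{t+1}^T\Omega_{t+1}^{-1}r_{t+1}=w_t^T\Xi_t^{-1}w_t\le\|a_t\|^2+r_t^T\Omega_t^{-1}r_t .$$
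Summing over $t$ gives
$$\|b\|^2+r_N^T\Gamma r_N\le\sum_{t<N}\|a_t\|^2. \tag{7}$$

Put $e=a-\Phi b$ and $z=L^Te$. The first $N$ blocks of $e$ form $r_N$, and $e_t=a_t$ for $t\ge N$. By (3) and $\gamma^N\mu\le\theta$,
$$\|z\|^2\le2r_N^TCr_N+2\theta\sum_{t\ge N}\|a_t\|^2 .$$
Together with (7), this yields the pathwise inequality
$$\|b\|^2+\frac12\|e\|^2+\frac1{4\theta}\|z\|^2\le\|a\|^2 . \tag{8}$$
In particular, $\hat\pi\in\Pi$.

*Step 2: comparison of the returns.* Since $\|\Phi b\|=\|b\|$, (2) and (8) give
$$\Delta:=G^{\hat\pi}-G^\pi=\|b\|^2-\|a\|^2+2\langle e,y\rangle\le2\langle e,y\rangle-\frac12\|e\|^2-\frac1{4\theta}\|z\|^2 . \tag{9}$$
Dropping the last term and maximising over $e$ shows that $\Delta\le2\|y\|^2\le2G^\star$.

Next, $z_j=\sum_{t\le j}L_{tj}^Te_t$ is $\mathcal F_j$-measurable, and it is square integrable by (8). Hence $M_k=2\sum_{j<k}z_j^T\xi_j$ is a martingale, and the conditional variances of its increments sum to $V_k=4\sum_{j<k}\|z_j\|^2$. Rearranging an absolutely convergent series gives $\lim_kM_k=2\langle e,y\rangle$. Thus (9) implies
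$$\Delta\le\lim_{k\to\infty}(M_k-cV_k),\qquad c=\frac1{16\theta}.$$

The inequality of Dubins and Savage (1965) states that, for a square-integrable martingale with $M_0=0$ and any $c,h>0$,
$$\mathbb P(M_k\ge h+cV_k\text{ for some }k)\le\frac1{1+ch}.$$
Taking $h=s\mu$ proves (4).

If $\mathcal D$ is Gaussian, then $\exp(2c(M_k-cV_k))$ is a martingale of mean one. Fatou's lemma gives $\mathbb E[e^{2c\Delta}]\le1$. Markov's inequality then gives the bound $e^{-2cs\mu}=e^{-ms/8}$. ∎

**Remark 1.** No choice of $m$ profiles improves the order $\mu/m$, even for Gaussian disturbances. Take $n=p=m+1$, $A=0$, $B=R=I$, $Q=I/\gamma$, $x=0$ and $\mathcal D=\mathcal N(0,I)$, with $\gamma\le1/2$. Then $y_t=-\gamma^{t/2}v_t/\sqrt2$ and $\mu\le4m$.

Choose a unit vector $f$ orthogonal to the time-zero blocks of all profiles. Let $\pi$ have $a_0=f/\sqrt2$ and $a_t=0$ afterwards. By (2), any reduced policy, with deviation $\hat a$, satisfies
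$$G^{\hat\pi}-G^\pi\ge\sqrt2\,\hat a_0^Tv_0-f^Tv_0-\tfrac12-\sum_{t\ge1}\|y_t\|^2 .$$
Since $\hat a_0$ is independent of $v_0$ and orthogonal to $f$, the event $\{\hat a_0^Tv_0\ge0,\ f^Tv_0\le-1\}$ has probability at least $0.079$. For small $\gamma$, the extra cost therefore exceeds $1/4\ge\mu/(16m)$ with probability at least $0.07$.

### 3.3 Approximation of the Frontier of Return Distributions

From now on, suppose that we know a number $\kappa\ge1$ with
$$\mathbb E[(G^\star)^2]\le\kappa\mu^2. \tag{10}$$
Such a number exists when $\mathcal D$ has finite fourth moments. For Gaussian disturbances one may take $\kappa=3$, because $G^\star$ is the squared norm of a Gaussian element of $\ell^2$.

**Theorem 3.** *Assume (10) and let $\varepsilon\in(0,1/2]$. There is a randomised algorithm that uses*
$$\mathrm{poly}(n,p,H)\cdot\exp\!\Big(O\big(\varepsilon^{-1}\log^2(\kappa/\varepsilon)\big)\Big) \tag{11}$$
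*operations and returns a list of policies $\pi_i\in\Pi$ and finitely supported laws $\nu_i$. With probability at least $0.99$, both of the following hold.*

*(a) For every $i$, $\;d_W(G^{\pi_i},\nu_i)\le\varepsilon\,\mathbb E[G^{\pi_i}]$.*

*(b) For every $\pi\in\Pi$ there is an $i$ with $\;d_+(G^{\pi_i},G^\pi)\le\varepsilon\,\mathbb E[G^\pi]$.*

*Each $\pi_i$ is a reduced policy whose amplitudes are computed online within the bound (11). The polynomial and the implied constant are absolute.*

**Proof.** Rescale $Q$ and $R$ so that $\mu=1$. Every policy then has expected return at least $1$. Set
$$\delta=\varepsilon/40,\qquad m=\big\lceil16\delta^{-1}\ln(\kappa/\delta^2)\big\rceil,\qquad N=\lceil2H\ln m\rceil ,$$
so that $\gamma^N\le m^{-2}$, and run Algorithm 1. From $(g-c)_+\le g^2/(4c)$ and (10), we have
$$\mathbb E[(2G^\star-\kappa/\delta)_+]\le\delta . \tag{12}$$

*Step 1: finitely many amplitudes.* Fix $\pi\in\Pi$, and let $\Delta$ be the extra cost in Theorem 2. By (4), (12) and $\Delta\le 2G^\star$,
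$$\mathbb E[\Delta_+]\le\delta+\int_\delta^{\kappa/\delta}\frac{16}{ms}\,ds+\delta\le3\delta .$$
A reduced policy has return $G^\star+\sum_i(b_i^2-2b_iY_i)$, where $Y_i=\langle\phi_i,y\rangle$ and $\sum_iY_i^2\le G^\star$.

Clip each $b_i$ to $[-\beta,\beta]$, with $\beta^2=\kappa/\delta$. This does not increase $(b_i-Y_i)^2$ when $|Y_i|\le\beta$, and otherwise increases it by at most $Y_i^2$. The total increase is at most $(G^\star)^2/\beta^2$, whose mean is at most $\delta$.

Then round each $b_i$ towards zero to a multiple of $\delta/(2\sqrt m)$. This increases the return by at most $\delta\sqrt{G^\star}$, whose mean is at most $\delta$.

The amplitudes now lie in a fixed set $\mathcal A$ of size $\mathrm{poly}(\kappa/\delta)$. Call a reduced policy with amplitudes in $\mathcal A$ a *grid policy*. We have shown that each $\pi\in\Pi$ has a grid policy $\hat\pi$ with
$$d_+(G^{\hat\pi},G^\pi)\le5\delta . \tag{13}$$

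*Step 2: finitely many outcomes.* Let $G$ be the return of a grid policy. Let $G_N$ be the return obtained when $v_j$ is replaced by $\bar v$ for all $j\ge N$. Given $b$ and $v_0,\dots,v_{N-1}$, we can compute $G_N$ in $\mathrm{poly}(n,p,N)$ operations, since the deterministic cost after time $N$ is given by a Lyapunov equation.

Both $G$ and $G_N$ are squared norms of weighted trajectories. These trajectories differ by the closed-loop response to $(v_j-\bar v)_{j\ge N}$. Its mean squared norm is $\sum_{j\ge N}\gamma^{j+1}\operatorname{tr}(P\Sigma)$, which is at most $\gamma^N$ because the full sum is at most $\mu$. Hence
$$\mathbb E|G-G_N|\le2\sqrt{\gamma^N\,\mathbb E[G]}+\gamma^N\le\frac3m\mathbb E[G]\le\delta\,\mathbb E[G].$$

Let $g_j=(1+\delta)^j-1$, and let $J$ be the least index with $g_J\ge(2m+1)\kappa/\delta$. Then $J=O(m)$ and $g_J\le\mathrm{poly}(\kappa/\delta)$. Define the *score* $T$ as the largest of $g_0,\dots,g_J$ that does not exceed $G_N$. It satisfies
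$$0\le G_N-T\le\delta(1+G_N)+(G_N-g_J)_+ .$$
By (2), $G\le2G^\star+2m\beta^2$, so (12) gives $\mathbb E[(G-g_J)_+]\le\delta$. Combining these bounds,
$$\mathbb E|G-T|\le(2+\delta)\,\mathbb E|G-G_N|+\delta(1+\mathbb E[G])+\delta\le6\delta\,\mathbb E[G]. \tag{14}$$

Let $\mathcal P\subset\mathbb R^{J+1}$ be the set of laws of $T$ under grid policies, and set $\eta=1/\lceil6g_J/\delta\rceil$.

*Step 3: linear optimisation over $\mathcal P$.* Fix $c\in[0,1]^{J+1}$, and assign the loss $c_j$ to the outcome $T=g_j$. This is a problem with $D\le m$ decisions. Before choosing $b_i$, the controller observes the block $\omega_i=(v_j)_{\tau_{i-1}\le j<\tau_i}$, which may be empty. Here $\tau_0=0$ and $\tau_{D+1}=N$. We apply the sparse sampling method of Kearns et al. (2002) and include its short analysis.

Let $\mathcal V_{D+1}$ be the loss. For a history $h=(\omega_1,b_1,\dots,b_{i-1},\omega_i)$, define
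$$\mathcal Q_i(h,b)=\mathbb E[\mathcal V_{i+1}(h,b,\omega_{i+1})],\qquad \mathcal V_i(h)=\min_{b\in\mathcal A}\mathcal Q_i(h,b).$$
Backward induction gives $\mathbb E[\mathcal V_1(\omega_1)]=\min_{q\in\mathcal P}c^Tq$.

Define estimates recursively, starting from $\hat{\mathcal V}_{D+1}=\mathcal V_{D+1}$. Let $\hat{\mathcal Q}_i(h,b)$ be the average of $k$ independent copies of $\hat{\mathcal V}_{i+1}(h,b,\omega_{i+1})$, each with fresh samples. Let $\hat{\mathcal V}_i=\min_b\hat{\mathcal Q}_i$.

Write $\chi_i=\sup_h|\mathbb E[\hat{\mathcal V}_i(h)]-\mathcal V_i(h)|$. Each $\hat{\mathcal Q}_i(h,b)$ has bias at most $\chi_{i+1}$ and variance at most $1/(4k)$. Therefore
$$\chi_i\le\sup_h\,\mathbb E\max_{b\in\mathcal A}|\hat{\mathcal Q}_i(h,b)-\mathcal Q_i(h,b)|\le\chi_{i+1}+\sqrt{|\mathcal A|/(4k)} .$$
Since $\chi_{D+1}=0$, the middle term is at most $m\sqrt{|\mathcal A|/(4k)}$.

Let $\pi^c$ choose each $b_i$ to minimise a freshly computed $\hat{\mathcal Q}_i$. Then $\mathbb E[\mathcal Q_i(h,b_i)-\mathcal V_i(h)]\le m\sqrt{|\mathcal A|/k}$. Take $k=\lceil m^4|\mathcal A|/\eta^2\rceil$ and sum over $i$. The law $q_c$ of the score under $\pi^c$ satisfies
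$$c^Tq_c\le\min_{q\in\mathcal P}c^Tq+\eta . \tag{15}$$
One run of $\pi^c$ takes $\mathrm{poly}(n,p,N)\,(\kappa/\delta)^{O(m)}$ operations.

*Step 4: the list.* Let $\mathcal C=\{0,\eta,2\eta,\dots,1\}^{J+1}$. For each $c\in\mathcal C$, simulate $\pi^c$ independently $\lceil\eta^{-2}\ln(100\cdot2^{J+1}|\mathcal C|)\rceil$ times, and let $\hat q_c$ be the empirical law of the score. Write
$$\mathrm{TV}(q',q)=\max_{c\in[0,1]^{J+1}}c^T(q'-q)$$
for the total variation distance. By Hoeffding's inequality and a union bound over $\mathcal C$ and over sets of outcomes, with probability at least $0.99$ we have $\mathrm{TV}(\hat q_c,q_c)\le\eta$ for all $c\in\mathcal C$. We work on this event.

Take $q\in\mathcal P$ and $c\in[0,1]^{J+1}$, and round $c$ down to $c'\in\mathcal C$. By (15),
$$c^T(\hat q_{c'}-q)\le\eta+c'^T(\hat q_{c'}-q)\le3\eta .$$
The minimax theorem now shows that every $q\in\mathcal P$ is within total variation $3\eta$ of the convex hull of the $\hat q_c$.

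Let $\mathcal N$ consist of the probability vectors whose entries are multiples of $\eta/(J+1)$. It is an $\eta$-net in total variation. For each point of $\mathcal N$, solve a linear program to find a nearest mixture $\nu_i=\sum_c\lambda_c\hat q_c$. Let $\pi_i$ draw $c$ with probability $\lambda_c$ at time zero and then run $\pi^c$. The pairs $(\pi_i,\nu_i)$ form the list. Both $\mathcal C$ and $\mathcal N$ have size $(\kappa/\delta)^{O(m)}$, which proves (11).

*Step 5: the errors.* Each $\pi_i$ is a grid policy, and the law $q_i$ of its score has $\mathrm{TV}(q_i,\nu_i)\le\eta$. Laws on $[0,g_J]$ satisfy $d_W\le g_J\mathrm{TV}$. Thus (14) gives $d_W(G^{\pi_i},\nu_i)\le7\delta\,\mathbb E[G^{\pi_i}]$, which proves (a).

Given $\pi\in\Pi$, take $\hat\pi$ from (13) and let $q$ be the law of its score. Let $i$ correspond to a point of $\mathcal N$ within $\eta$ of $q$. That point is within $4\eta$ of $\nu_i$. Hence $\mathrm{TV}(q_i,q)\le6\eta$ and $d_W(q_i,q)\le\delta$. By (14),
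$$d_W(G^{\pi_i},G^{\hat\pi})\le6\delta\,\mathbb E[G^{\pi_i}]+7\delta\,\mathbb E[G^{\hat\pi}]. \tag{16}$$
From (13) and (16),
$$\mathbb E[G^{\hat\pi}]\le(1+5\delta)\,\mathbb E[G^\pi],\qquad \mathbb E[G^{\pi_i}]\le\frac{1+7\delta}{1-6\delta}\,\mathbb E[G^{\hat\pi}].$$
Both means are therefore at most $2\mathbb E[G^\pi]$. Adding (13) and (16) gives $d_+(G^{\pi_i},G^\pi)\le31\delta\,\mathbb E[G^\pi]$, which proves (b). ∎

**Remark 2.** The errors in Theorem 3 are relative to the expected return. If the return is tightly concentrated, resolving its fluctuations requires a correspondingly small $\varepsilon$. The constants in (11) are also large, so the theorem is a complexity result and not a practical implementation.

## 4 Application to Risk-Averse LQR

### 4.1 Globally Near-Optimal Policies

The list is computed before a criterion is chosen. Given an $\ell$-regular criterion $\rho$, it remains to evaluate $\rho$ on the explicit laws $\nu_i$. Write $\bar\nu_i$ for the mean of $\nu_i$.

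**Corollary 4.** *On the event of Theorem 3, the following holds simultaneously for all $\ell>0$ and all $\ell$-regular criteria $\rho$. If $j$ minimises $\rho(\nu_i)+2\ell\varepsilon\bar\nu_i$ over $i$, then*
$$\rho(G^{\pi_j})\le\rho(G^\pi)+7\ell\varepsilon\,\mathbb E[G^\pi]\qquad\text{for every }\pi\in\Pi .$$
*If, in addition, $\rho(X)\ge\mathbb E[X]$ for all $X$, then $\rho(G^{\pi_j})\le(1+7\ell\varepsilon)\inf_{\pi\in\Pi}\rho(G^\pi)$.*

**Proof.** By (a), $\mathbb E[G^{\pi_i}]\le2\bar\nu_i\le3\,\mathbb E[G^{\pi_i}]$ for every $i$. Given $\pi$, take $i$ from (b), so that $\mathbb E[G^{\pi_i}]\le\frac32\mathbb E[G^\pi]$. Then
$$
\begin{aligned}
\rho(G^{\pi_j})&\le\rho(\nu_j)+2\ell\varepsilon\bar\nu_j\le\rho(\nu_i)+2\ell\varepsilon\bar\nu_i\\
&\le\rho(G^{\pi_i})+4\ell\varepsilon\,\mathbb E[G^{\pi_i}]\le\rho(G^\pi)+7\ell\varepsilon\,\mathbb E[G^\pi].
\end{aligned}
$$
The last claim follows from $\mathbb E[G^\pi]\le\rho(G^\pi)$. ∎

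For the criterion considered by Wang et al. (2023), apply the corollary with accuracy $\alpha\varepsilon/7$. Under (10), with probability at least $0.99$, we obtain a controller whose $\mathrm{CVaR}_\alpha$ is within a factor $1+\varepsilon$ of the infimum over all policies. The number of operations is
$$\mathrm{poly}(n,p,H)\cdot\exp\!\Big(O\Big(\frac1{\alpha\varepsilon}\log^2\frac{\kappa}{\alpha\varepsilon}\Big)\Big).$$

### 4.2 Lower Bound on the Running Time

The randomised exponential time hypothesis states that, for some $c>0$, no bounded-error randomised algorithm decides 3SAT on $r$ variables in time $O(2^{cr})$. We use its standard consequence through the sparsification lemma (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007):

> There are a rational $\zeta\in(0,1)$ and a constant $c_0$ such that the following task has no bounded-error randomised algorithm running in time $2^{O(r/\log^{c_0}r)}$. Given a 3CNF formula with at most $r$ variables and $r$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\zeta$ of the clauses.

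**Theorem 5.** *Assume the randomised exponential time hypothesis. Consider rational instances with an explicitly listed, finitely supported $\mathcal D$, with $H\le2$ and $\kappa=7$, and with a $1$-regular criterion of the form*
$$\rho(X)=\mathbb E\big[\min\{(X-g)_+,\sigma\}\big].$$
*There is a constant $c$ such that no randomised algorithm running in time*
$$\mathrm{poly}(\text{input length})\cdot2^{\varepsilon^{-1}/\log^c(1/\varepsilon)}$$
*does the following on all such instances and all $\varepsilon\in(0,1/2]$. With probability at least $2/3$, it returns a policy $\hat\pi$, whose first input can be sampled within the same time bound, such that*
$$\rho(G^{\hat\pi})\le\rho(G^\pi)+\varepsilon\,\mathbb E[G^\pi]\qquad\text{for all }\pi\in\Pi .$$

**Proof.** *The tests.* Take a formula as above. For $s\in\mathbb R^r$, give a literal of variable $i$ the value $s_i$ if it is positive and $-s_i$ if it is negated. To a clause with literal values $\lambda_1,\lambda_2,\lambda_3$, attach the seven affine functions of $s$
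$$1\pm\lambda_1,\qquad1\pm\lambda_2,\qquad1\pm\lambda_3,\qquad-1-\lambda_1-\lambda_2-\lambda_3 .$$
Draw a clause uniformly, and then draw one of its seven functions $f$ uniformly. Write $f(s)=w^Ts+d$, where $\|w\|\le3$ and $d=\pm1$. Set $\Psi(s)=\mathbb P(f(s)\ge1/2)$.

If $s\in\{\pm1\}^r$ satisfies the formula, then $\mathbb P(f(s)>0)=3/7$.

For arbitrary $s$, each pair $1\pm\lambda_j$ contains a value of at least $1$. Suppose that the assignment given by the signs of $s$ violates the clause, so that all $\lambda_j\le0$. If some $\lambda_j\ge-1/2$, both members of its pair are at least $1/2$. Otherwise the seventh function exceeds $1/2$. Consequently, if every assignment violates at least a fraction $\zeta$ of the clauses, then
$$\Psi(s)\ge(3+\zeta)/7\qquad\text{for all }s\in\mathbb R^r. \tag{17}$$

*The system.* Set $\sigma=\zeta/(600r)$, $\gamma=\sigma^2$, $g=16-\gamma$, $p=r$ and $n=r+1$. Take
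$$A=0,\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad Q=I/\gamma,\qquad R=I,\qquad x=0 .$$
The disturbance associated with $f$ is $v=(w,z)$, where $z$ is a rational number of $O(\log r)$ bits with
$$\big|\,\|w\|^2+z^2-16-2\sigma d\,\big|\le\gamma .$$
Here $K=0$ and $\bar u=-\mathbb E[w]/2$. Thus $G^\star=\sum_t\gamma^t(\|\bar u\|^2+\|\bar u+w_t\|^2+z_t^2)$. Each bracket lies in $[6,40]$, so (10) holds with $\kappa=7$.

Write $u_0=\sigma s$. The cost of $u_0$ and $x_1$ is $\|u_0\|^2+\|u_0+w\|^2+z^2$, which is within $\gamma$ of
$$16+2\sigma f(s)+2\sigma^2\|s\|^2 .$$
Later costs are nonnegative, and $u_0$ is independent of $f$. Hence every policy satisfies
$$\rho(G^\pi)\ge\sigma\,\mathbb E[\Psi(u_0/\sigma)]. \tag{18}$$

*The reduction.* Suppose that $s\in\{\pm1\}^r$ satisfies the formula. Let $\pi$ apply $u_0=\sigma s$ and zero inputs afterwards. Since $\|v_t\|^2\le17$, its later costs total at most $34\gamma$. Therefore
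$$G^\pi-g\le2\sigma f(s)+38r\sigma^2 .$$
This gives $G^\pi\le17$ and $\rho(G^\pi)\le\sigma(3/7+\zeta/14)$.

Run the supposed algorithm with $\varepsilon=\zeta\sigma/500$. If it succeeds, (18) shows that its first input satisfies
$$\mathbb E[\Psi(u_0/\sigma)]\le\frac37+\frac\zeta{14}+\frac{17\zeta}{500}\le\frac{3+\zeta}7-\frac\zeta{28}.$$
Since $\Psi\ge0$, a sample of $u_0$ then has $\Psi(u_0/\sigma)<(3+\zeta)/7$ with probability at least $\zeta/28$. By (17), this never happens in the other case.

The function $\Psi$ is computable in polynomial time, so $O(1/\zeta)$ repetitions distinguish the two cases. Since $1/\varepsilon=\Theta(r)$, taking $c=c_0+1$ contradicts the hypothesis. ∎

**Remark 3.** For bounded $\kappa$, Corollary 4 and Theorem 5 identify the exponent as $1/\varepsilon$ up to logarithmic factors, conditionally on the hypothesis. The lower bound concerns the class of all regular criteria and disturbance laws. It does not exclude faster algorithms for CVaR alone, or for Gaussian disturbances.

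## 5 Conclusions

We have shown that classical LQR together with $m$ scalar decisions imitates every policy, with an extra cost of relative order $1/m$ in probability, for i.i.d. disturbances of finite variance. Under a fourth moment condition, this yields an approximation scheme for the entire frontier of return distributions, and hence for every monotone Lipschitz criterion. The scheme is polynomial in the dimensions and the horizon. Its exponent in the accuracy is optimal up to logarithmic factors under the randomised exponential time hypothesis. It remains open whether Gaussian disturbances allow a running time polynomial in $1/\varepsilon$, and how far the reduction extends to partial observation and unknown models.

## References

- W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 1975.
- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.
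- N. Bäuerle and A. Vasileiadis. Markov decision processes of the third kind: Learning distributions by policy gradient descent. arXiv:2602.06567, 2026.
- M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.
- M. P. Chapman and L. Lessard. Toward a scalable upper bound for a CVaR-LQ problem. arXiv:2103.02136, 2021.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences*, 1965.
- G. Goel and B. Hassibi. The power of linear controllers in LQR control. arXiv:2002.02574, 2020.
- B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.
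- B. Hassibi, A. H. Sayed, and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
- D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Transactions on Automatic Control*, 1973.
- M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- P. Sopasakis and E. E. Vlahakis. Value function approximations for risk-averse linear-quadratic optimal control. arXiv:2611.36720, 2026.
- R. Teng, D. Wang, W. Chen, and Y. Gao. Quadratic truncated random return in distributional LQR: Positive definiteness, density, and log-concavity. arXiv:2510.23332, 2025.
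- R. Teng, Z. Wang, and Y. Gao. Exact variance of random return in distributional LQR and its application to mean-variance optimal control. arXiv:2609.39981, 2026.
- Z. Wang, Y. Gao, S. Wang, M. M. Zavlanos, A. Abate, and K. H. Johansson. Policy evaluation in distributional LQR. *L4DC*, 2023. arXiv:2303.13657.
- Z. Wang, Y. Gao, S. Wang, M. M. Zavlanos, A. Abate, and K. H. Johansson. Policy evaluation in distributional LQR (extended version). arXiv:2401.10240, 2024.
- J. Zhang and P. Jaillet. Preprint on mirror descent for multistage stochastic programming, 2025, as discussed in Cetin et al. (2025).
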